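# Exact Solvability of Aperiodic Sampled-Data Washout Control under Norm-Bounded Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a linear time-invariant sampled-data output-feedback controller can stabilize the unknown zero-input equilibrium of an uncertain affine plant. The sampling intervals vary arbitrarily between two positive bounds, and the state and input matrices depend on one constant, real, unstructured, norm-bounded block. Such a controller exists if and only if the drift-free plant is robustly stabilizable in the same controller class and one explicit matrix has norm below one. Under this norm condition, every robust stabilizer can be turned into a solution, for the same uncertainty set and sampling bounds, by adding at most as many states as there are inputs or outputs, whichever is fewer. For state feedback we obtain a convex design that is feasible whenever the existing clock-dependent washout conditions are. A closed-form example shows that the gain in admissible sampling interval can be arbitrarily large.

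## 1. Introduction

### 1.1 Motivation and Background

A plant subject to an unknown constant drift rests, when no input is applied, at a point that the designer does not know. A feedback built on a wrong guess of this point generally holds the plant elsewhere and spends control effort forever. Known remedies include delayed and difference feedback (Pyragas, 1992; Kokame et al., 2001), derivative feedback (Arthur and Yoon, 2020), online estimation of the operating point (Bazanella et al., 2000), and washout filters, which have zero steady-state gain. For a known continuous-time model with measured state, a washout controller exists when the plant is stabilizable and its state matrix is nonsingular (Hassouneh et al., 2004). Reduced-order designs are given by Takimoto and Yamamoto (2007).

Less is known when the model is uncertain and sampling is aperiodic; see Hetel et al. (2017) for a survey of the latter topic. The closest work is Giorgetti et al. (2025). Its main theorem says that an observable state-feedback controller solves the washout problem exactly when it satisfies a rank condition and stabilizes the drift-free plant. This tests a given controller, but does not say for which plants the two requirements can be met together. The accompanying design conditions are only sufficient, and output feedback is left open.

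### 1.2 Contributions

We keep the controller class and the constant norm-bounded uncertainty of Giorgetti et al. (2025), and we allow output feedback.

- Their main theorem is extended to output feedback and freed from the observability assumption (Proposition 1).
- Our main result, Theorem 1, eliminates the rank condition from the existence question. The problem is solvable if and only if a robust stabilizer exists and $\|EA_0^{-1}D\|<1$. A stabilizer that misses the rank condition by $r$ is repaired explicitly with $r$ extra states.
- The shape of the uncertainty matters. For a compact connected family that is not a norm ball, stabilizability and nonsingularity need not suffice (Proposition 2).
- For state feedback, we give a convex design that covers every instance covered by their conditions (Propositions 3 and 4). On a scalar plant, their conditions force the largest sampling interval to zero with the smallest one, and ours do not (Proposition 5).

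The repair is a slowly updated estimate of the equilibrium. This structure comes from Bazanella et al. (2000) and Hassouneh et al. (2004), and its analysis follows low-gain integral control (Davison, 1976; Morari, 1985). Simpson-Porco (2021) gives matrix inequalities that are sufficient for a robust integral gain. The new point here is that a gain valid for the whole uncertainty ball and all admissible sampling sequences *always* exists under the necessary conditions, and has a closed form.

Section 2 states the problem. Section 3 characterizes its solvability, Section 4 treats design, and Section 5 contains the example.

### 1.3 Notation

All matrices are real. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $|x|_{\mathcal A}$ for the distance from $x$ to a set $\mathcal A$, and $|v|_Q=(v^\top Qv)^{1/2}$ for $Q\succ0$. The symmetric $n\times n$ matrices form $\mathbb S^n$. Further, $\operatorname{He}(A)=A+A^\top$, and $\star$ marks a block fixed by symmetry. Vectors or matrices listed in parentheses, as in $(x,y)$, are stacked vertically.

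### 1.4 Preliminaries on hybrid systems

Solutions of hybrid systems are understood as in Goebel et al. (2012). They are indexed by the elapsed time $t$ and the number of jumps $j$, and are complete if their domain is unbounded.

**Definition 1.** A nonempty compact set $\mathcal A$ is globally exponentially stable (GES) if all maximal solutions $\phi$ are complete and, for some $\kappa,\gamma>0$ independent of $\phi$, satisfy $|\phi(t,j)|_{\mathcal A}\le\kappa e^{-\gamma(t+j)}|\phi(0,0)|_{\mathcal A}$ on their domain.

## 2. Problem Statement

### 2.1 Problem setting

The plant is

$$
\dot x_p=A_\Delta x_p+B_\Delta u+d,\qquad y=Cx_p, \tag{1}
$$

with $x_p\in\mathbb R^{n_p}$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, and an unknown constant $d\in\mathbb R^{n_p}$. A controller $\mathcal K$ of order $n_c\ge0$ is given by constant matrices $L,G,K,R$. At each sampling time it computes

$$
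\xi^+=L\xi+Gy,\qquad u=K\xi+Ry, \tag{2}
$$

and it holds $u$ until the next sample. It does not know the sampling intervals. The following assumptions are in force unless stated otherwise.

**Assumption 1.** The first sample occurs by time $T_2$, and consecutive samples are separated by times in $[T_1,T_2]$, where $0<T_1\le T_2$.

**Assumption 2.** The matrix $C$ is known and has full row rank.

**Assumption 3.** For known matrices $A_0,B_0,D,E,F$,

$$
A_\Delta=A_0+D\Delta E,\qquad B_\Delta=B_0+D\Delta F,
$$

where $\Delta$ is an unknown constant element of $\mathcal U=\{\Delta\in\mathbb R^{n_\Delta\times m_\Delta}:\|\Delta\|\le1\}$.

### 2.2 Hybrid modeling

Let $q$ be the held input, $\tau$ a timer, and $z=(x_p,\xi,q)$. Following Giorgetti et al. (2025), we write the closed loop as

$$
\mathcal H_{\Delta,d}:\quad
\begin{cases}
\dot z=\mathbf F_\Delta z+(d,0,0),\quad \dot\tau=1,&\tau\in[0,T_2],\\
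z^+=\mathbf Jz,\quad \tau^+=0,&\tau\in[T_1,T_2],
\end{cases}
$$

where

$$
\mathbf F_\Delta=\begin{bmatrix}A_\Delta&0&B_\Delta\\0&0&0\\0&0&0\end{bmatrix},\qquad
\mathbf J=\begin{bmatrix}I&0&0\\GC&L&0\\RC&K&0\end{bmatrix}.
$$

Its maximal solutions are complete. With $\mathbf D=(D,0,0)$ and $\mathbf E=[E\ \ 0\ \ F]$, we have $\mathbf F_\Delta=\mathbf F_0+\mathbf D\Delta\mathbf E$.

**Problem 1.** Find one controller (2) such that, for every $\Delta\in\mathcal U$ and every $d$, some nonempty compact subset of

$$
\{x_p:A_\Delta x_p+d=0\}\times\mathbb R^{n_c}\times\{0\}\times[0,T_2]
$$

is GES for $\mathcal H_{\Delta,d}$.

For $C=I$, this is the problem of Giorgetti et al. (2025), with the quantifier over the unknown $\Delta$ made explicit. We compare it with ordinary stabilization.

**Definition 2.** A controller (2) is a *robust stabilizer* if $\mathcal A_0=\{0\}\times[0,T_2]$ is GES for $\mathcal H_{\Delta,0}$ for every $\Delta\in\mathcal U$.

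Two matrices describe the closed loop. The first is

$$
\Sigma_\Delta=\mathbf F_\Delta+\mathbf J-I=\begin{bmatrix}A_\Delta&0&B_\Delta\\GC&L-I&0\\RC&K&-I\end{bmatrix}=\Sigma_0+\mathbf D\Delta\mathbf E .
$$

The matrices $\mathbf F_\Delta$ and $\mathbf J-I$ occupy different block rows. Hence $z$ is *stationary*, that is, unchanged by both flows and jumps, exactly when $\Sigma_\Delta z+(d,0,0)=0$.

The second describes, for $d=0$, a jump followed by a flow of length $h$:

$$
\Phi_\Delta(h)=e^{\mathbf F_\Delta h}\mathbf J=\begin{bmatrix}\Psi_\Delta(h)&0\\ [RC\ \ K]&0\end{bmatrix},\qquad
\Psi_\Delta(h)=\begin{bmatrix}I+\Omega(A_\Delta+B_\Delta RC)&\Omega B_\Delta K\\GC&L\end{bmatrix}, \tag{3}
$$

where $\Omega=\int_0^he^{A_\Delta s}ds$. Products of the $\Phi_\Delta(h)$ decay geometrically if and only if products of the $\Psi_\Delta(h)$ do.

We also use the classical small-gain test for constant matrices.

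**Fact 1.** *A square matrix $M_0+M_1\Delta M_2$ is nonsingular for all $\Delta\in\mathcal U$ if and only if $M_0$ is nonsingular and $\|M_2M_0^{-1}M_1\|<1$.*

Indeed, for nonsingular $M_0$ and $M_3=M_2M_0^{-1}M_1$, the determinant is $\det M_0\det(I+M_3\Delta)$. It is nonzero if $\|M_3\|<1$. Otherwise it vanishes at $\Delta=-M_3^\top/\|M_3\|^2\in\mathcal U$.

## 3. Main Results

We begin with a standard reduction to matrix products, proved in the appendix.

**Lemma 1.** *For a fixed controller and a fixed $\Delta$, the following are equivalent.*

*(a) Some nonempty compact set is GES for $\mathcal H_{\Delta,0}$.*

*(b) There are $c\ge1$ and $\lambda\in(0,1)$ such that*

$$
\|\Phi_\Delta(h_k)\cdots\Phi_\Delta(h_1)\|\le c\lambda^k\qquad\forall k\ge0,\ \forall h_1,\dots,h_k\in[T_1,T_2]. \tag{4}
$$

*(c) The set $\mathcal A_0$ is GES for $\mathcal H_{\Delta,0}$.*

*These properties imply that $\Sigma_\Delta$ is nonsingular. For a robust stabilizer, $c$ and $\lambda$ can be chosen independent of $\Delta\in\mathcal U$.*

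Define the *defect* $r$ of a controller by

$$
N=\begin{bmatrix}R&K\\G&L-I\end{bmatrix},\qquad r=\operatorname{rank}N-n_c ,
$$

and set

$$
\mathcal Y=\{y:N(y,\xi)=0\text{ for some }\xi\},\qquad \mathcal I=\{u:(u,0)\in\operatorname{Im}N\}.
$$

Here $N(y,\xi)$ is the product of $N$ with the stacked vector. The space $\mathcal Y$ consists of the constant measurements that the controller washes out. The space $\mathcal I$ consists of the inputs it can produce in steady state.

**Lemma 2.** *For a robust stabilizer, the matrix $(K,L-I)$ has rank $n_c$, $\dim\mathcal Y=n_y-r$, and $\dim\mathcal I=r$. In particular, $0\le r\le\min\{n_u,n_y\}$.*

**Proof.** Since $\Sigma_\Delta$ is nonsingular, its second block column and second block row have full rank. Thus both $(K,L-I)$ and $[G\ \ L-I]$ have rank $n_c$.

By the first property, $(y,\xi)\mapsto y$ is injective on $\ker N$, which has dimension $n_y-r$. Its image is $\mathcal Y$. By the second, the projection of $\operatorname{Im}N$ on the last $n_c$ coordinates is onto. Its kernel $\mathcal I\times\{0\}$ therefore has dimension $r$. ∎

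**Proposition 1.** *A controller solves Problem 1 if and only if it is a robust stabilizer with $r=0$. In that case $L-I$ and all the $A_\Delta$ are nonsingular, and for some matrix $U$,*

$$
R=KU,\qquad G=(L-I)U. \tag{5}
$$

**Proof.** Suppose the controller solves Problem 1. Taking $d=0$ and using Lemma 1 shows that it is a robust stabilizer. Fix $\Delta$. The equation $A_\Delta x_p+d=0$ is solvable for every $d$, so $A_\Delta$ is nonsingular.

Along solutions starting with $z=\bar z:=-\Sigma_\Delta^{-1}(d,0,0)$, the value of $z$ is constant. These solutions converge to the set in Problem 1, so $\bar z=(-A_\Delta^{-1}d,\bar\xi,0)$ for some $\bar\xi$. The last two block rows of $\Sigma_\Delta$ now give $-CA_\Delta^{-1}d\in\mathcal Y$. Since $d$ is arbitrary and $C$ is onto, $\mathcal Y=\mathbb R^{n_y}$. Hence $r=0$.

Conversely, take a robust stabilizer with $r=0$. Then $\mathcal Y=\mathbb R^{n_y}$, which gives (5) and

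$$
\Sigma_\Delta=\begin{bmatrix}A_\Delta&0&B_\Delta\\0&L-I&0\\0&K&-I\end{bmatrix}\begin{bmatrix}I&0&0\\UC&I&0\\0&0&I\end{bmatrix}.
$$

Thus $A_\Delta$ and $L-I$ are nonsingular. With $\bar x=-A_\Delta^{-1}d$, the point $\bar z=(\bar x,-UC\bar x,0)$ is stationary. The translation $z\mapsto z-\bar z$ turns $\mathcal H_{\Delta,d}$ into $\mathcal H_{\Delta,0}$, so $\{\bar z\}\times[0,T_2]$ is GES. ∎

**Remark 1.** For a stabilizer, Lemma 2 shows that $r=0$ is the rank condition of Giorgetti et al. (2025). The proof above treats each plant separately, so it applies to any nonempty family of pairs $(A,B)$. For a single plant and $C=I$, it gives their Theorem 1 without the assumptions that $(L,K)$ is observable and that $B$ has full column rank.

We now show how to remove a positive defect. Let $\mathcal K$ be a robust stabilizer with $r\ge1$. By Lemma 2, we can choose $V\in\mathbb R^{n_y\times r}$ and $H\in\mathbb R^{r\times n_u}$ with

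$$
\operatorname{Im}V\oplus\mathcal Y=\mathbb R^{n_y},\qquad \ker H\cap\mathcal I=\{0\}. \tag{6}
$$

Consider the controller with additional state $v\in\mathbb R^r$ given by

$$
\begin{aligned}
\xi^+&=L\xi+G(y-Vv),\\
u&=K\xi+R(y-Vv),\\
v^+&=v-\varepsilon MHu,
\end{aligned} \tag{7}
$$

where $u$ in the last line is the value just computed. This controller has the form (2). To select $M$, put $\mathbf V=(0,GV,RV)$, $\mathbf H=[0\ \ 0\ \ H]$, and

$$
Z_\Delta=\Sigma_\Delta^{-1}\mathbf V,\qquad S_\Delta=\mathbf HZ_\Delta,\qquad \Gamma=-\mathbf E\Sigma_0^{-1}\mathbf D .
$$

The $r\times r$ matrix $S_\Delta$ is the steady-state gain from a frozen $v$ to $Hu$. It does not depend on the sampling sequence. Lemma 1 and Fact 1 give $\|\Gamma\|<1$, so $\Gamma^\top\in\mathcal U$.

The next lemma is the key step. It inverts $S_\Delta$ at $\Delta=\Gamma^\top$, rather than at the nominal value. Its proof uses the classical description of a linear fractional image of the unit ball as a matrix ball (see Shmulyan, 1990, on such balls), which we derive for completeness.

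**Lemma 3.** *Suppose that $S_\Delta$ is nonsingular for all $\Delta\in\mathcal U$, and set*

$$
M=(S_{\Gamma^\top})^{-1}. \tag{8}
$$

*Then there are $Q\succ0$ and $\beta\in[0,1)$ such that*

$$
|(I-MS_\Delta)v|_Q\le\beta|v|_Q\qquad\forall v\in\mathbb R^r,\ \forall\Delta\in\mathcal U. \tag{9}
$$

**Proof.** The matrix inversion lemma gives

$$
S_\Delta=S_0-\mathbf H\Sigma_0^{-1}\mathbf D\,\Theta(\Delta)\,\mathbf E\Sigma_0^{-1}\mathbf V,\qquad \Theta(\Delta)=(I-\Delta\Gamma)^{-1}\Delta .
$$

A matrix $\Theta$ equals $\Theta(\Delta)$ exactly when $\Theta=\Delta(I+\Gamma\Theta)$. Such a $\Delta\in\mathcal U$ exists if and only if

$$
\Theta^\top\Theta\preceq(I+\Gamma\Theta)^\top(I+\Gamma\Theta). \tag{10}
$$

Necessity is clear. Conversely, under (10), $(I+\Gamma\Theta)w=0$ forces $\Theta w=0$ and then $w=0$. So $\Delta=\Theta(I+\Gamma\Theta)^{-1}$ is defined, and it belongs to $\mathcal U$ by (10).

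Let $\Theta_c=\Theta(\Gamma^\top)=(I-\Gamma^\top\Gamma)^{-1}\Gamma^\top$. Completing the square turns (10) into

$$
(\Theta-\Theta_c)^\top(I-\Gamma^\top\Gamma)(\Theta-\Theta_c)\preceq I+\Gamma(I-\Gamma^\top\Gamma)^{-1}\Gamma^\top=(I-\Gamma\Gamma^\top)^{-1}.
$$

The matrices $\Theta(\Delta)$, $\Delta\in\mathcal U$, are therefore exactly the matrices

$$
\Theta_c+(I-\Gamma^\top\Gamma)^{-1/2}\,\Xi\,(I-\Gamma\Gamma^\top)^{-1/2},\qquad\Xi\in\mathcal U.
$$

It follows that

$$
\{MS_\Delta:\Delta\in\mathcal U\}=\{I-\Lambda_1\Xi\Lambda_2:\Xi\in\mathcal U\},
$$

where

$$
\Lambda_1=M\mathbf H\Sigma_0^{-1}\mathbf D(I-\Gamma^\top\Gamma)^{-1/2},\qquad \Lambda_2=(I-\Gamma\Gamma^\top)^{-1/2}\mathbf E\Sigma_0^{-1}\mathbf V.
$$

Every matrix in this set is nonsingular, so Fact 1 gives $\|\Lambda_2\Lambda_1\|<1$. Choose $\eta>0$ with $\beta^2:=\|\Lambda_2\Lambda_1\|^2+\eta\|\Lambda_1\|^2<1$, and let $Q=\Lambda_2^\top\Lambda_2+\eta I$. For every $\Xi\in\mathcal U$,

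$$
|\Lambda_1\Xi\Lambda_2v|_Q^2=|\Lambda_2\Lambda_1\Xi\Lambda_2v|^2+\eta|\Lambda_1\Xi\Lambda_2v|^2\le\beta^2|\Lambda_2v|^2\le\beta^2|v|_Q^2 .
$$

This is (9). ∎

We can now characterize solvability.

**Theorem 1.** *Under Assumptions 1–3, Problem 1 has a solution if and only if*

*(i) a robust stabilizer exists, and*

*(ii) $A_0$ is nonsingular and $\|EA_0^{-1}D\|<1$.*

*Moreover, let (ii) hold and let $\mathcal K$ be any robust stabilizer, with order $n_c$ and defect $r$. If $r=0$, then $\mathcal K$ is a solution. If $r\ge1$, then (7)–(8) is a solution for every $\varepsilon\in(0,\varepsilon^*)$, with $\varepsilon^*>0$ given by (13) below. In both cases the order is $n_c+r\le n_c+\min\{n_u,n_y\}$.*

**Proof.** *Necessity.* By Proposition 1, a solution is a robust stabilizer, and $A_\Delta$ is nonsingular on $\mathcal U$. By Fact 1, the latter property is equivalent to (ii).

*Sufficiency.* Proposition 1 covers $r=0$, so let $r\ge1$.

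*Step 1: $S_\Delta$ is nonsingular.* Suppose $S_\Delta v=0$, and write $Z_\Delta v=(x_p,\xi,q)$. Then

$$
A_\Delta x_p+B_\Delta q=0,\qquad N(Cx_p-Vv,\xi)=(q,0),\qquad Hq=0 .
$$

The second equation gives $q\in\mathcal I$, so $q=0$ by (6). Since $A_\Delta$ is nonsingular by (ii), $x_p=0$. The second equation now gives $Vv\in\mathcal Y$, so $v=0$ by (6). Thus Lemma 3 applies. Fix any $Q\succ0$ and $\beta\in[0,1)$ satisfying (9).

*Step 2: error coordinates.* Fix $\Delta$, let $d=0$, and close the loop with (7). Along flows, $\dot z=\mathbf F_\Delta z$ and $\dot v=0$. At jumps,

$$
z^+=\mathbf Jz-\mathbf Vv,\qquad v^+=v-\varepsilon M\mathbf Hz^+ .
$$

Splitting $\Sigma_\Delta Z_\Delta=\mathbf V$ by block rows gives

$$
\mathbf F_\Delta Z_\Delta=0,\qquad \mathbf JZ_\Delta-\mathbf V=Z_\Delta.
$$

Set $e=z-Z_\Delta v$. Then $z^+=\mathbf Je+Z_\Delta v$ at jumps and $\dot e=\mathbf F_\Delta e$ along flows. Also, $\exp(\mathbf F_\Delta h)Z_\Delta=Z_\Delta$. The values $e_k,v_k$ just before successive jumps therefore obey

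$$
\begin{aligned}
e_{k+1}&=\Phi_\Delta(h_k)e_k+\varepsilon Z_\Delta p_k,\\
v_{k+1}&=v_k-\varepsilon p_k,\\
p_k&=MS_\Delta v_k+M\mathbf H\mathbf Je_k,
\end{aligned} \tag{11}
$$

with $h_k\in[T_1,T_2]$.

*Step 3: contraction.* Take $c,\lambda$ in (4) independent of $\Delta$, and define the norm

$$
|e|_\Delta=\sup_{k\ge0}\ \sup_{h_i\in[T_1,T_2]}\lambda^{-k}|\Phi_\Delta(h_k)\cdots\Phi_\Delta(h_1)e| .
$$

It satisfies $|e|\le|e|_\Delta\le c|e|$ and $|\Phi_\Delta(h)e|_\Delta\le\lambda|e|_\Delta$ for $h\in[T_1,T_2]$. By compactness of $\mathcal U$, there are $\alpha_1,\alpha_2>0$ with

$$
|M\mathbf H\mathbf Je|_Q\le\alpha_1|e|,\qquad c|Z_\Delta p|\le\alpha_2|p|_Q\qquad\forall e,\ p,\ \Delta\in\mathcal U. \tag{12}
$$

Set

$$
\varepsilon^*=\min\Big\{1,\ \frac{(1-\lambda)(1-\beta)}{4\alpha_1\alpha_2}\Big\} \tag{13}
$$

and let $0<\varepsilon<\varepsilon^*$. By (9) and (12), $|p_k|_Q\le2|v_k|_Q+\alpha_1|e_k|_\Delta$. Moreover,

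$$
v_{k+1}=(1-\varepsilon)v_k+\varepsilon(I-MS_\Delta)v_k-\varepsilon M\mathbf H\mathbf Je_k.
$$

Hence

$$
\begin{aligned}
|e_{k+1}|_\Delta&\le(\lambda+\varepsilon\alpha_1\alpha_2)|e_k|_\Delta+2\varepsilon\alpha_2|v_k|_Q,\\
|v_{k+1}|_Q&\le\varepsilon\alpha_1|e_k|_\Delta+\big(1-\varepsilon(1-\beta)\big)|v_k|_Q .
\end{aligned}
$$

For $w_k=|e_k|_\Delta+\frac{3\alpha_2}{1-\beta}|v_k|_Q$, these inequalities give

$$
w_{k+1}\le\max\Big\{\lambda+\frac{4\varepsilon\alpha_1\alpha_2}{1-\beta},\ 1-\frac{\varepsilon(1-\beta)}3\Big\}\,w_k .
$$

The factor is below one and is independent of $\Delta$ and of the sampling sequence. Since $(z,v)\mapsto(e,v)$ is an invertible linear map, Lemma 1 shows that (7) is a robust stabilizer.

*Step 4: zero defect.* Given any $y$, use (6) to write $y=Vv+y_0$ with $y_0\in\mathcal Y$. Choose $\xi$ with $N(y_0,\xi)=0$. Then (7) gives $u=0$, $\xi^+=\xi$, and $v^+=v$. So (7) washes out every constant measurement, and its defect is zero by Lemma 2. By Proposition 1, it solves Problem 1. ∎

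**Remark 2.** Condition (ii) involves neither the sampling bounds nor $B_0$, $F$, or $C$. When it holds, washout control and ordinary robust stabilization are possible for exactly the same pairs $(T_1,T_2)$. Any method that produces a robust stabilizer of the form (2) thus becomes a washout design method.

**Remark 3.** The bound on the number of added states cannot be lowered in general. Take $A_0=B_0=C=I_m$ and $D=0$. The static gain $R=-kI$ gives $\Psi(h)=\big(1-(e^h-1)(k-1)\big)I$, so it stabilizes when $k>1$ is close to one. Yet every solution has order at least $m$. Indeed, by (5), all the inputs it computes lie in $\operatorname{Im}K$. If $n_c<m$, there is $\ell\ne0$ orthogonal to this space. For $d=0$, one then has $\frac{d}{dt}\ell^\top x_p=\ell^\top x_p$ after the first sample, which rules out stability.

Apart from compactness, the construction uses the shape of $\mathcal U$ only in Lemma 3. That step is unnecessary if $r=1$ and the pairs $(A,B)$ form any compact connected family with $A$ nonsingular. The scalar gain $S$ then has constant sign, and (9) holds when $M$ is the reciprocal of its value of largest modulus.

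With two inputs and two outputs, this extension fails. The obstruction below is an analogue, for loops of plants, of the odd-number limitation of difference feedback (Kokame et al., 2001).

**Proposition 2.** *Replace Assumption 3 by the family*

$$
A_\theta=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},\quad\theta\in[0,2\pi],\qquad B=C=I_2 .
$$

*For all sufficiently small $T_2$ and all $T_1\in(0,T_2]$, a static robust stabilizer exists and every $A_\theta$ is nonsingular. However, no controller (2), of any order, solves Problem 1.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$ and $A_\theta$ with $e^{i\theta}$. For $R=-2I$, the matrix $\Psi_\theta(h)$ is multiplication by $1+h(e^{i\theta}-2)+O(h^2)$. Its modulus is at most $1-h+O(h^2)$, uniformly in $\theta$. So this gain is a robust stabilizer for small $T_2$.

Suppose a solution exists, and fix $h=T_1<2\pi$. By Lemma 1, each $\Psi_\theta(h)$ has spectral radius below one. The matrices $I-s\Psi_\theta(h)$, $s\in[0,1]$, thus contract the loop $\theta\mapsto I-\Psi_\theta(h)$ within $GL_{2+n_c}(\mathbb R)$. By Remark 1, (5) holds and $I-L$ is nonsingular. Using (3),

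$$
I-\Psi_\theta(h)=\begin{bmatrix}I-e^{A_\theta h}&-\Omega K\\0&I-L\end{bmatrix}\begin{bmatrix}I&0\\U&I\end{bmatrix}.
$$

Scale the block $\Omega K$ to zero and multiply by constant invertible matrices. This shows that the loop $\operatorname{diag}(e^{A_\theta h}-I,I)$ is contractible.

By the argument principle, $\exp(he^{i\theta})-1$ winds once around zero. The last loop is therefore homotopic to $\operatorname{diag}(A_\theta,I)$. But a full planar rotation generates the fundamental group of $GL_k^+(\mathbb R)$, which is $\mathbb Z$ for $k=2$ and $\mathbb Z/2$ for $k\ge3$. This is a contradiction. ∎

## 4. Controller Design

We return to Assumption 3 and take $C=I$. By Theorem 1, it is enough to check (ii) and find a static robust stabilizer. For the latter we use clock-dependent inequalities of the type introduced by Briat (2013). Let

$$
\hat F=\begin{bmatrix}A_0&B_0\\0&0\end{bmatrix},\qquad \hat D=\begin{bmatrix}D\\0\end{bmatrix},\qquad \hat E=[E\ \ F].
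$$

**Proposition 3.** *Let $C=I$ and let (ii) hold. Suppose that $X\in\mathbb S^{n_p}$, $Y\in\mathbb R^{n_u\times n_p}$, and a continuously differentiable $W:[0,T_2]\to\mathbb S^{n_p+n_u}$, with leading $n_p\times n_p$ block $W_{11}$, satisfy*

$$
\begin{bmatrix}-\dot W+\operatorname{He}(\hat FW)+\hat D\hat D^\top&W\hat E^\top\\\star&-I\end{bmatrix}\prec0\quad\text{on }[0,T_2], \tag{14}
$$

$$
\begin{bmatrix}W(0)&(X,Y)\\\star&X\end{bmatrix}\succ0,\qquad W_{11}\prec X\quad\text{on }[T_1,T_2]. \tag{15}
$$

*Then $R=YX^{-1}$ is a static robust stabilizer, and Theorem 1 yields a solution of Problem 1 of order $\operatorname{rank}R\le n_u$.*

**Proof.** Let $\hat F_\Delta=\hat F+\hat D\Delta\hat E$. Since $\operatorname{He}(\hat D\Delta\hat EW)\preceq\hat D\hat D^\top+W\hat E^\top\hat EW$, the Schur complement of (14) gives $\dot W\succ\operatorname{He}(\hat F_\Delta W)$. Integrating,

$$
W(h)\succeq e^{\hat F_\Delta h}W(0)e^{\hat F_\Delta^\top h}.
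$$

By (15), $X\succ0$ and $W(0)\succ(I,R)X(I,R)^\top$. As $\Psi_\Delta(h)=[I\ \ 0]e^{\hat F_\Delta h}(I,R)$, we obtain

$$
\Psi_\Delta(h)X\Psi_\Delta(h)^\top\preceq W_{11}(h)\preceq\lambda^2X\qquad\forall h\in[T_1,T_2],
$$

for some $\lambda\in(0,1)$, by compactness. Hence $R$ is a robust stabilizer. Its defect is $\operatorname{rank}R$. ∎

Giorgetti et al. (2025) instead certify the complete washout loop. We say that a controller has a *quadratic certificate* if a continuously differentiable symmetric $P$, with $P(0)\succ0$, satisfies

$$
\begin{aligned}
\dot P+\operatorname{He}(P\mathbf F_0)+P\mathbf D\mathbf D^\top P+\mathbf E^\top\mathbf E&\prec0&&\text{on }[0,T_2],\\
\mathbf J^\top P(0)\mathbf J&\prec P&&\text{on }[T_1,T_2].
\end{aligned} \tag{16}
$$

Their Proposition 2 requires (16) for a controller with $n_c=n_u$, $G=R$, and $K=L-I$. Such a controller has $\operatorname{rank}N\le n_c$. The convex conditions of their Proposition 3 imply those of their Proposition 2. (Their $\mathbf E$ is printed as $[E\ \ F\ \ 0]$. We use $[E\ \ 0\ \ F]$, as the ordering of the state requires.)

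The next result shows that the smaller problem (14)–(15) loses none of these instances.

**Proposition 4.** *Let $C=I$. Suppose that a controller of any order, with $\operatorname{rank}N\le n_c$, has a quadratic certificate. Then (ii) holds and (14)–(15) are feasible. In addition, this controller solves Problem 1, and for some $\bar X\succ0$,*

$$
\Psi_\Delta(h)\bar X\Psi_\Delta(h)^\top\prec\bar X\qquad\forall\Delta\in\mathcal U,\ \forall h\in[T_1,T_2]. \tag{17}
$$

**Proof.** The first inequality in (16) gives $\dot P+\operatorname{He}(P\mathbf F_\Delta)\prec0$ on $\mathcal U$. So $e^{\mathbf F_\Delta^\top\tau}P(\tau)e^{\mathbf F_\Delta\tau}$ decreases with $\tau$. The second inequality gives $P(T_2)\succ0$, and hence $P\succ0$ on $[0,T_2]$.

Write $\mathbf J=[J_1\ \ 0]$, where $J_1$ acts on $(x_p,\xi)$. For small $\eta>0$, compactness gives

$$
\bar P:=\mathbf J^\top P(0)\mathbf J+\eta I\prec P(\tau)\qquad\forall\tau\in[T_1,T_2].
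$$

Here $\bar P=\operatorname{diag}(\bar X^{-1},\eta I)$, with $\bar X^{-1}=J_1^\top P(0)J_1+\eta I$. By the monotonicity above,

$$
\Phi_\Delta(h)^\top\bar P\Phi_\Delta(h)\preceq\mathbf J^\top P(0)\mathbf J=\bar P-\eta I.
$$

So the controller is a robust stabilizer. The leading block gives $\Psi_\Delta^\top\bar X^{-1}\Psi_\Delta\prec\bar X^{-1}$, which is equivalent to (17). Lemma 2 and the rank hypothesis give $r=0$. Thus the controller solves Problem 1, and (ii) holds.

Let $O$ be the matrix that extracts $(x_p,q)$ from $z$. Then $O\mathbf F_0=\hat FO$, $O\mathbf D=\hat D$, and $\mathbf E=\hat EO$. Set $W=OP^{-1}O^\top$, and let $X$ be the leading $n_p\times n_p$ block of $\bar X$.

Multiplying the first inequality in (16) by $OP^{-1}$ on the left and by its transpose on the right gives the Schur complement form of (14). The bound $P(\tau)^{-1}\prec\bar P^{-1}$ gives $W_{11}\prec X$ on $[T_1,T_2]$. Finally, $J_1^\top P(0)J_1\prec\bar X^{-1}$ is equivalent to $J_1\bar XJ_1^\top\prec P(0)^{-1}$, so

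$$
W(0)\succ OJ_1\bar XJ_1^\top O^\top=:\begin{bmatrix}X&Y^\top\\Y&Y_2\end{bmatrix}\succeq\begin{bmatrix}X\\Y\end{bmatrix}X^{-1}\begin{bmatrix}X\\Y\end{bmatrix}^\top .
$$

The last step holds because the middle matrix is positive semidefinite, so that $Y_2\succeq YX^{-1}Y^\top$. This proves (15). ∎

**Remark 4.** The comparison concerns Problem 1, in which $\Delta$ is constant. For $d=0$, a quadratic certificate also guarantees stability under time-varying $\Delta$, which Theorem 1 does not claim. Also, the decay guaranteed for (7) is only of order $\varepsilon$ per sample and may be slow.

## 5. Numerical example

Consider

$$
\dot x_p=x_p+bu+d,\qquad y=x_p,\qquad b=\tfrac32+\tfrac12\Delta\in[1,2]. \tag{18}
$$

Thus $A_0=C=D=1$, $B_0=3/2$, $E=0$, and $F=1/2$, so (ii) holds. Write $g=e^h-1$ and $g_i=e^{T_i}-1$.

**Proposition 5.** *For plant (18), the following hold.*

*(a) A first-order controller solves Problem 1 whenever $0<T_1\le T_2<\ln3$.*

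*(b) Conditions (14)–(15) are feasible whenever $0<T_1\le T_2\le\ln2$.*

*(c) If a solution of Problem 1, of any order, has a quadratic certificate, then $g_2^2<12g_1$.*

**Proof.** (a) The gain $R=-k$ gives $\Psi_\Delta(h)=1-g(kb-1)$. It is a robust stabilizer if $k>1$ and $g_2(2k-1)<2$. Such a $k$ exists when $g_2<2$, and Theorem 1 applies.

(b) Take $X=2$, $Y=-8/3$, $\omega(\tau)=(2-e^\tau,-4/3)$, and

$$
W(\tau)=\frac{2}{1-8\tau/9}\,\omega(\tau)\omega(\tau)^\top+\operatorname{diag}\Big(\frac{e^{2\tau}-1}2,\,0\Big).
$$

Since $\dot\omega=\hat F\omega$ and $\hat E\omega=-2/3$, differentiation gives

$$
\dot W=\operatorname{He}(\hat FW)+\hat D\hat D^\top+W\hat E^\top\hat EW,\qquad W(0)=(X,Y)X^{-1}(X,Y)^\top. \tag{19}
$$

For $0<h\le\ln2$ we have $h\le g\le1$, so

$$
X-W_{11}(h)\ge2-g-\frac{g^2}2-\frac{2(1-g)^2}{1-8g/9}=\frac{g(22-29g+8g^2)}{18-16g}>0 .
$$

Now add $\eta I$ to both right-hand sides in (19). For small $\eta>0$, the perturbed solution exists on $[0,T_2]$ and is uniformly close to $W$. It satisfies the strict inequalities (14)–(15).

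(c) Propositions 1 and 4 give (5), the nonsingularity of $L-I$, and (17). Introduce the row vectors

$$
\mathsf x=[1\ \ 0],\qquad \mathsf u=[R\ \ K],\qquad \sigma=[0\ \ K(L-I)^{-1}].
$$

By (3) and (5),

$$
\mathsf x\Psi_\Delta(h)=(1+g)\mathsf x+gb\,\mathsf u,\qquad \sigma\Psi_\Delta(h)=\sigma+\mathsf u .
$$

Use the inner product $\langle f,f'\rangle=f\bar Xf'^\top$, with $\bar X$ scaled so that $\langle\mathsf x,\mathsf x\rangle=1$. Put $\chi=\langle\sigma,\mathsf x\rangle$ and $\nu=\langle\sigma,\mathsf u\rangle$. Testing (17) on $\mathsf x+s\sigma$, for $s\in\mathbb R$, gives

$$
\langle f,f\rangle+2s\big(g\chi+(gb+s)\nu\big)\le1,\qquad f=(1+g)\mathsf x+(gb+s)\mathsf u .
$$

The choice $g=g_1$, $b=1$, $s=-g_1$ yields $(1+g_1)^2-2g_1^2\chi\le1$. Hence $\chi>1/g_1$.

Next take $g=g_2$ and drop the term $\langle f,f\rangle\ge0$. The choices $b=1$, $s=g_2/4$ and $b=2$, $s=-g_2/4$ yield

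$$
\tfrac12g_2^2\big(\chi+\tfrac54\nu\big)\le1,\qquad -\tfrac12g_2^2\big(\chi+\tfrac74\nu\big)\le1 .
$$

Seven times the first inequality plus five times the second gives $g_2^2\chi\le12$. Therefore $g_2^2<12g_1$. ∎

On this plant, the conditions of Giorgetti et al. (2025) require $T_2=O(\sqrt{T_1})$ as $T_1\to0$, however $P$ is parameterized. The ranges in (a) and (b) do not depend on $T_1$, so the improvement factor is unbounded. Table 1 evaluates the bounds.

*Table 1. Bounds on $T_2$ for plant (18), from Proposition 5.*

| $T_1$ | Necessary for a quadratic certificate | Sufficient for (14)–(15) | Sufficient for solvability |
|---|---|---|---|
| $10^{-2}$ | $T_2<0.299$ | $T_2\le0.693$ | $T_2\le1.098$ |
| $10^{-3}$ | $T_2<0.104$ | $T_2\le0.693$ | $T_2\le1.098$ |
| $10^{-4}$ | $T_2<0.035$ | $T_2\le0.693$ | $T_2\le1.098$ |

To illustrate the construction, let $T_2=\ln2$, $R=-4/3$, and $V=H=1$. Then

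$$
S_\Delta=-\frac4{3+2\Delta},\qquad Z_\Delta=S_\Delta\,(-b,1),\qquad \Gamma=-\frac23,\qquad M=-\frac5{12}.
$$

Inequalities (4), (9), and (12) hold with $\lambda=1-g_1/3$, $c=3$, $Q=1$, $\beta=2/3$, $\alpha_1=5/9$, and $\alpha_2=18$. By (13), the controller

$$
u=-\tfrac43(x_p-v),\qquad v^+=v+\tfrac5{12}\varepsilon u
$$

solves Problem 1 for every $\varepsilon\in(0,g_1/360)$.

## 6. Conclusion

For affine plants with one constant, unstructured, norm-bounded uncertainty block, aperiodic sampled-data washout control by linear time-invariant output feedback is equivalent to robust stabilization together with the test $\|EA_0^{-1}D\|<1$. The conversion is explicit, preserves the sampling bounds, and adds at most $\min\{n_u,n_y\}$ states. For state feedback, it gives a convex design that covers strictly more instances than the conditions of Giorgetti et al. (2025). Optimal convergence rates, time-varying uncertainty, and structured multivariable uncertainty remain to be studied.

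## References

Arthur, K.M. and Yoon, S.Y. (2020). Robust stabilization at uncertain equilibrium by output derivative feedback control. *ISA Transactions*, 107, 40–51.

Bazanella, A.S., Kokotović, P.V., and e Silva, A.S. (2000). On the control of dynamic systems with unknown operating point. *International Journal of Control*, 73, 600–605.

Briat, C. (2013). Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints. *Automatica*, 49(11), 3449–3457.

Davison, E.J. (1976). Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem. *IEEE Transactions on Automatic Control*, 21(1), 35–47.

Giorgetti, F., Crocetti, F., Fravolini, M.L., and Ferrante, F. (2025). Robust aperiodic sampled-data washout control for uncertain affine systems. arXiv:2505.23534.

Goebel, R., Sanfelice, R.G., and Teel, A.R. (2012). *Hybrid Dynamical Systems*. Princeton University Press.

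Hassouneh, M.A., Lee, H.C., and Abed, E.H. (2004). Washout filters in feedback control: benefits, limitations and extensions. *Proceedings of the American Control Conference*, 3950–3955.

Hetel, L., Fiter, C., Omran, H., Seuret, A., Fridman, E., Richard, J.P., and Niculescu, S.I. (2017). Recent developments on the stability of systems with aperiodic sampling: an overview. *Automatica*, 76, 309–335.

Kokame, H., Hirata, K., Konishi, K., and Mori, T. (2001). Difference feedback can stabilize uncertain steady states. *IEEE Transactions on Automatic Control*, 46(12), 1908–1913.

Morari, M. (1985). Robust stability of systems with integral control. *IEEE Transactions on Automatic Control*, 30(6), 574–577.

Pyragas, K. (1992). Continuous control of chaos by self-controlling feedback. *Physics Letters A*, 170(6), 421–428.

Shmulyan, Yu.L. (1990). Operator balls. *Integral Equations and Operator Theory*, 13, 864–882.

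Simpson-Porco, J.W. (2021). Analysis and synthesis of low-gain integral controllers for nonlinear systems. *IEEE Transactions on Automatic Control*, 66(9). arXiv:2003.01348.

Takimoto, T. and Yamamoto, S. (2007). Reduced-order washout controllers stabilizing uncertain equilibrium points. *Proceedings of the American Control Conference*, 5390–5393.

## Appendix A

**Proof of Lemma 1.** *(a) implies (b).* Let the GES set lie in the ball of radius $\rho$ about the origin, and let $\Pi$ be the product in (4). Consider the solution from $(z,T_2)$ that jumps at once and then uses the intervals $h_1,\dots,h_k$. After $k$ jumps and the last of these flows, its $z$-component is $\Pi z$. By Definition 1,

$$
|\Pi z|\le\rho+\kappa e^{-\gamma k}(|z|+T_2+\rho).
$$

Replace $z$ by $sz$, divide by $s$, and let $s\to\infty$. This gives $\|\Pi\|\le\kappa e^{-\gamma k}$.

*(b) implies (c).* For $j\ge1$, every solution satisfies

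$$
z(t,j)=e^{\mathbf F_\Delta s}\,\mathbf J\,\Pi\,e^{\mathbf F_\Delta s_0}z(0,0),
$$

where $s,s_0\in[0,T_2]$ and $\Pi$ is a product of $j-1$ factors as in (4). For $j=0$, we have $z(t,0)=e^{\mathbf F_\Delta t}z(0,0)$ with $t\le T_2$. Thus $|z(t,j)|\le c'\lambda^j|z(0,0)|$ for a constant $c'$. Since $t\le(j+1)T_2$, the decay is exponential in $t+j$.

That (c) implies (a) is immediate. A nonzero vector in $\ker\Sigma_\Delta$ would be stationary, contradicting (c).

For uniformity, fix $\Delta_0\in\mathcal U$ and choose $k_0\ge1$ such that all products of length $k_0$ have norm at most $1/4$ at $\Delta_0$. These products are uniformly continuous on $\mathcal U\times[T_1,T_2]^{k_0}$, so they have norm at most $1/2$ for $\Delta$ in a neighborhood of $\Delta_0$. Splitting an arbitrary product into blocks of length $k_0$ and a bounded remainder gives constants $c,\lambda$ valid on that neighborhood. Finitely many such neighborhoods cover $\mathcal U$, and the largest of their constants work for all $\Delta$. ∎
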